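# HOW MANY WAVELET COEFFICIENTS DOES DATA-SPLITTING SELECT?

Claude

*Autonomous unpublished manuscript*

Consider a random curve whose binary label depends on finitely many wavelet coefficients. The coefficients are ranked by empirical energy on $n$ training curves, a quadratic discriminant rule is fitted to the first $d$ of them, and $d$ is chosen to minimize the number of errors on $m$ validation curves. In a Gaussian model, we find the limit law of the selected dimension. If $m=o(n^{3/2})$ and $m$ is at least a power of $n$, this dimension diverges at the rate $n^{1/2}m^{-1/3}$. Its rescaled square converges to the minimizer of a fractional Brownian motion of Hurst index $1/4$ with linear drift. The excess probability of error has the same limit law at the rate $m^{-2/3}$. For subexponentially many coefficients, the correct dimension is recovered if and only if $m/n^{3/2}\to\infty$.

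*AMS subject classifications:* Primary 62H30; secondary 62E20, 60G22.

*Keywords and phrases:* functional classification, wavelets, data-splitting, quadratic discriminant analysis, cube root asymptotics, fractional Brownian motion.

## 1. Introduction.

**1.1. *The selected dimension.*** A common way to classify curves is to keep a few coefficients of each in some basis and to let held-out data decide how many. Biau, Bunea, and Wegkamp [2] do so with the Fourier basis. Berlinet, Biau, and Rouvière [1] use wavelets, which they first rank by energy on the training sample. Among their wavelet classifiers, Quadratic Discriminant Analysis (QDA) does best in simulation. They display boxplots of the selected dimension as a measure of the reduction achieved, but their theory concerns only the probability of error. We ask what distribution these boxplots represent. In particular, if exactly $s$ coefficients are informative and the ranking puts them first, is the selected dimension close to $s$?

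Earlier work gives partial information. Blanchard and Massart [3] and Fromont and Tuleau [6] prove oracle inequalities for data-splitting under margin conditions; in our setting, this approach bounds the cost of selection by $O((\log n/m)^{2/3})$. Yang [17] gives a condition for selecting the better of two classifiers, which reads $m/n^{3/2}\to\infty$ at parametric rates. Distributional results are available for quadratic losses. Zhang [18] finds the limit law of the order selected by cross-validation in a fixed list of regression models, and Maillard [13] approximates the validation criterion for trigonometric density estimates by a convex function plus a time-changed Brownian motion. For discontinuous criteria, Kim and Pollard [12] obtain cube root limits for a parameter of fixed dimension. We know of no limit law for a diverging dimension selected by counting errors.

This paper establishes three facts.

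- The selected dimension and the excess error have an explicit joint limit law, driven by a fractional Brownian motion of index $1/4$. For an even split, the dimension grows like $n^{1/6}$. The excess error has exact order $n^{-2/3}$, although one of the candidates achieves $1/n$. This happens at a fixed distribution.
- The ranking enters the limit through a single factor, which multiplies the selected dimension and leaves the law of the error unchanged.
- For subexponentially many coefficients, $m/n^{3/2}\to\infty$ is necessary and sufficient for recovering $s$, with all feasible dimensions in competition.

The index $1/4$ has a simple origin. As noise coefficients are added, the score of each validation curve diffuses, and the error count changes when a score crosses zero. Crossings by independent particles also produce the exponent $1/4$ in the work of Harris [9] and Dürr, Goldstein, and Lebowitz [5] on colliding particles. Our task is to exhibit this structure in the ranked QDA rule and to exclude all larger dimensions, up to the point where the sample covariances become singular.

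The next subsection collects the inequalities we use. Section 2 describes the model and states the results, which are proved in Section 3.

**1.2. *Four inequalities.*** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\|\cdot\|_q$ for the $L_q$ norm. Positive constants $c,C$ may change from line to line. They never depend on $n$, $m$ or $d$.

First, a polynomial $Q$ of degree at most two in Gaussian variables satisfies $\|Q\|_4\le3\|Q\|_2$ (Janson [10], Theorem 5.10). If $Q$ is centered and nonzero, Hölder's inequality gives $\mathbf EQ_+=\mathbf EQ_-\ge\|Q\|_2/18$. The Paley–Zygmund inequality then yields, for each sign,

$$\mathbf P\{\pm Q>c\|Q\|_2\}\ge c.\tag{1.1}$$

Second, let $W$ be the unbiased sample covariance of $k+1$ independent $N(0,I_d)$ vectors, with $d\le k$. By Davidson and Szarek [4], Theorem II.13,

$$\mathbf P\{\|W^{1/2}-I\|>(\sqrt d+t)/\sqrt k\}\le2e^{-t^2/2}.\tag{1.2}$$

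Third, let $\Theta$ be Haar distributed on $SO(d)$, $d\ge3$, and let $F$ be $\ell$-Lipschitz for the Frobenius norm. By Meckes [14], Theorem 5.17,

$$\mathbf P\{|F(\Theta)-\mathbf EF(\Theta)|>t\}\le2e^{-cdt^2/\ell^2}.\tag{1.3}$$

Finally, let $\mathbb G_m=\sqrt m(P_m-P)$ be the empirical process of $m$ independent observations of law $P$. Let $\mathcal F$ be a finite class with envelope $F$ and $L_2(P)$ bracketing numbers $N_{[\,]}(x)$. By van der Vaart and Wellner [16], Theorems 2.14.2 and 2.14.5,

$$\Big\|\max_{\zeta\in\mathcal F}|\mathbb G_m\zeta|\Big\|_8\le C\int_0^{\|F\|_2}\sqrt{1+\log N_{[\,]}(x)}\,dx+Cm^{-3/8}\|F\|_8.\tag{1.4}$$

## 2. The law of the selected dimension.

Each curve is represented by its first $2^J$ wavelet coefficients. The data are independent copies $(X_i,Y_i)$, $i\le n+m$, of a pair $(X,Y)\in\mathbb R^{2^J}\times\{0,1\}$. The first $n$ form the training sample, and $n_y$ of these have label $y$. Both $J$ and $m$ depend on $n$.

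The W-QDA procedure of [1] ranks the coefficients by decreasing $\sum_{i\le n}X_{ij}^2$. Let $\hat\phi_{y,d}$ be the Gaussian density fitted to the first $d$ ranked coefficients in class $y$, using the sample mean and unbiased sample covariance. Put

$$\hat\Lambda_d=\log\frac{n_1\hat\phi_{1,d}}{n_0\hat\phi_{0,d}},\qquad g_d=\mathbf 1_{[\hat\Lambda_d>0]},\qquad 1\le d\le\bar d=\min(n_0,n_1)-1.$$

Let $\hat L(g)$ be the proportion of validation errors of $g$, and $L_n(g)$ its probability of error given the training sample. The selected dimension $\hat d$ is any minimizer of $\hat L(g_d)$. We write $\Delta_d=L_n(g_d)-L^*$, where $L^*$ is the Bayes error.

The following assumptions hold throughout.

**(A1)** We have $\mathbf P\{Y=y\}=p_y>0$. A subvector $U$ of $s$ coefficients, in unknown positions, has a nondegenerate $N(\mu_y,\Sigma_y)$ density $\phi_y$ given $Y=y$. The other coefficients are independent $N(0,\sigma_j^2)$ variables, independent of $(U,Y)$, with $0<\sigma_j\le\sigma$. Neither $\sigma$ nor the law of $(U,Y)$ depends on $n$.

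The Bayes rule is therefore $g^*=\mathbf 1_{[\Lambda(U)>0]}$, where $\Lambda=\log(p_1\phi_1/p_0\phi_0)$.

**(A2)** The set $\Gamma=\{\Lambda=0\}$ is nonempty and $\nabla\Lambda\ne0$ on $\Gamma$. Deleting any coordinate of $U$ increases the Bayes error.

As shown in Subsection 3.1, $\Lambda(U)$ then has a continuous positive density near zero. Its value at zero is denoted by $f$.

**(A3)** We have $2^J\ge n$ and $J/n\to\kappa\in[0,\infty)$. If $\kappa>0$, all $\sigma_j$ equal $\sigma$. Moreover $\min_{j\le s}\mathbf EU_j^2>\rho\sigma^2$, where $\rho\ge1$ solves

$$\rho-1-\log\rho=2\kappa\log2.$$

**(A4)** For some $\eta\in(0,1]$, we have $m\ge n^\eta$ for all large $n$.

These assumptions favor the procedure: QDA is correctly specified, and (A3) makes the ranking succeed. Note that $\rho=1$ when $J=o(n)$.

Let $B$ be a fractional Brownian motion of index $1/4$, that is, a continuous centered Gaussian process with $B(0)=0$ and $\mathbf E(B(t)-B(t'))^2=|t-t'|^{1/2}$. Define

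$$T=\operatorname*{argmin}_{t\ge0}\{B(t)+t\},\qquad H=-\min_{t\ge0}\{B(t)+t\},$$

and

$$D=\frac{4\rho\sqrt{p_0p_1}}{(\pi f^2)^{1/6}}\,\frac{n^{1/2}}{m^{1/3}},\qquad \varepsilon_m=2\Big(\frac f\pi\Big)^{1/3}m^{-2/3}.$$

**THEOREM 2.1.** *If $m/n^{3/2}\to0$, then*

$$\left(\frac{\hat d^{\,2}}{D^2},\ \frac{\Delta_{\hat d}}{\varepsilon_m},\ \frac{\hat L(g_s)-\hat L(g_{\hat d})}{\varepsilon_m}\right)\longrightarrow(T,T,H)\quad\text{in distribution.}$$

The second coordinate is the loss caused by the superfluous coefficients. The third is the gain which they appear to bring on the validation sample. The next lemma shows that, in the limit law, the mean apparent gain is three times the mean loss. An analogous identity for Brownian motion with parabolic drift is due to Groeneboom [8]; see also Janson [11].

**LEMMA 2.1.** *Almost surely, $T$ is unique and $0<T<\infty$. Moreover $\mathbf EH=3\,\mathbf ET<\infty$.*

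**Proof** By self-similarity and the bound $(x-a)_+\le x^2/a$,

$$\sum_{i\ge0}\mathbf E\Big(\sup_{t\le2^{i+1}}|B(t)|-2^{i-1}\Big)_+\le C\sum_{i\ge0}2^{-i/2}<\infty.$$

Hence $B(t)+t\to\infty$ and $\mathbf EH<\infty$. A continuous Gaussian process on $[0,\infty)$ with nondegenerate increments has almost surely at most one minimizer ([12], Lemma 2.6).

The stationary Gaussian sequence $2^{i/4}B(2^{-i})$ has correlations tending to zero, so it is ergodic. Thus $B(t)<-t^{1/4}$ for some $t\le1$, which gives $T>0$.

Finally, for $x>0$, the variable $\max_t\{-B(t)-xt\}$ is distributed as $x^{-1/3}H$ and is at least $H-(x-1)T$. Taking $x<1$ shows that $\mathbf ET<\infty$. We obtain $(x^{-1/3}-1)\mathbf EH\ge(1-x)\mathbf ET$, and let $x\to1$ from both sides. ■

The next result shows that the range of Theorem 2.1 ends at the right place.

**THEOREM 2.2.** *Assume $\kappa=0$.*

(i) *With probability tending to one, $s$ is the unique minimizer of $\Delta_d$. The variable $n\Delta_s$ converges in distribution to an almost surely positive limit.*

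(ii) *We have $\mathbf P\{\hat d=s\}\to1$ if and only if $m/n^{3/2}\to\infty$.*

In particular, changing the split cannot restore the parametric rate in the total sample size.

**COROLLARY 2.1.** *If $\kappa=0$, then for every sequence $x_n\to0$,*

$$\mathbf P\{\Delta_{\hat d}\le x_n(n+m)^{-2/3}\}\to0.$$

**Proof** Pass to a subsequence along which $m/n^{3/2}$ converges in $[0,\infty]$. If the limit is zero, use Theorem 2.1 and $T>0$. Otherwise $m^{-2/3}=O(1/n)$, and Theorem 2.2(i) applies. ■

**Example 1: One informative coefficient.** Take equal priors and $U\sim N(2Y-1,1)$ given $Y$. Let the noise variances be summable and at most one, so that the curve has a fixed distribution in $L_2([0,1])$. Then $f=e^{-1/2}/(2\sqrt{2\pi})$. For $m=n$ and $J=\lceil\log_2n\rceil$, the selected dimension is asymptotically distributed as $3.34\,n^{1/6}\sqrt T$ and the excess error as $0.675\,n^{-2/3}T$, with rounded constants.

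**Example 2: Finely sampled white noise.** Independent Gaussian measurement errors of equal variance remain so under an orthonormal discrete wavelet transform. If $\kappa>0$, the best-ranked noise coefficients have an empirical variance about $\rho$ times their true variance. Each then has less effect on a new curve, and the procedure keeps $\rho$ times as many. The ratio $J/n=10/50$ used in the simulation of [1] corresponds to $\rho\approx1.94$. That simulation does not satisfy (A1), so this number only indicates the size of the effect.

## 3. Proofs.

**3.1. *The Bayes boundary.*** After a rigid motion of $\mathbb R^s$, assumption (A2) leaves two possibilities:

$$\Lambda(u)=bu_1+\sum_{i\ge2}\lambda_iu_i^2\qquad\text{or}\qquad\Lambda(u)=b+\sum_i\lambda_iu_i^2,\qquad b\ne0.$$

For $|x|\le c_0=\min(1,|b|/2)$, put respectively $\Phi_xu=u+(x/b,0,\dots,0)$ or $\Phi_xu=\sqrt{1-x/b}\,u$. Then $\Phi_x$ maps $\Gamma$ bijectively onto $\{\Lambda=x\}$.

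Let $\nu$ be surface measure on $\Gamma$ divided by $|\nabla\Lambda|$. It has polynomial growth, since $|\nabla\Lambda|$ is bounded below on this quadric. The coarea formula gives, for $F\ge0$,

$$\mathbf E\{F(U)\mathbf 1_{[|\Lambda(U)|\le c_0]}\}=\int_{-c_0}^{c_0}\!\int_\Gamma F(\Phi_xu)\,\varphi(x,u)\,\nu(du)\,dx.\tag{3.1}$$

Here $\varphi(x,u)$ is the density of $U$ at $\Phi_xu$, multiplied by $(1-x/b)^{s/2-1}$ in the second case. It is positive, continuous and at most $Ce^{-c|u|^2}$. Thus $\Lambda(U)$ has a continuous positive density $f_\Lambda$ on $[-c_0,c_0]$.

The excess error of a fixed rule $g$ is

$$\Delta(g)=\mathbf E\{|\tanh(\Lambda(U)/2)|\,\mathbf 1_{[g\ne g^*]}\}.\tag{3.2}$$

It is at least $\tanh(x/2)(\mathbf P\{g\ne g^*\}-Cx)$ for $0<x\le c_0$. This gives the margin inequality $\mathbf P\{g\ne g^*\}\le C\Delta(g)^{1/2}$ of Tsybakov [15]. By Bernstein's inequality,

$$\mathbf P\{\hat L(g)-\hat L(g^*)\le\Delta(g)/2\}\le\exp(-cm\Delta(g)^{3/2}).\tag{3.3}$$

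**LEMMA 3.1.** (i) *For $|x|\le c_0/2$ and $r\ge0$, the event $A=\{|\Lambda(U)+x|\le r(1+|U|^2)\}$ satisfies*

$$\mathbf P(A)\le Cr,\qquad\mathbf E\{|\tanh(\Lambda(U)/2)|\mathbf 1_A\}\le Cr(r+|x|).$$

(ii) *Let $Z$ be a standard Gaussian vector of fixed dimension, independent of $(U,Y)$. Let $q_n\to q$ and $q_n'\to q'$ be polynomials of degree at most two in $(U,Z)$. Put $g=\mathbf 1_{[\Lambda+q_n/\sqrt n>0]}$ and define $g'$ likewise. With $\lambda=\varphi(0,u)\nu(du)\otimes N(0,I)$,*

$$n\Delta(g)\to\frac14\int q^2\,d\lambda,\qquad\sqrt n\,\mathbf P\{g\ne g'\}\to\int|q-q'|\,d\lambda.$$

**Proof** (i) On $\{|\Lambda|\le c_0\}$, apply (3.1). For given $u\in\Gamma$, the value of $\Lambda$ must lie within $Cr(1+|u|^2)$ of $-x$, and integration gives both bounds. On $\{|\Lambda|>c_0\}$, the event $A$ forces $r(1+|U|^2)\ge c_0/2$, which has probability at most $C\min(r,r^2)$.

(ii) On $\{|\Lambda|>c_0\}$, the event $g\ne g^*$ forces $|q_n|\ge c_0\sqrt n$, which has probability $O(n^{-2})$. The same holds for $g'$. On the complement, substitute $x=x'/\sqrt n$ in (3.1). Then $g$ converges almost everywhere to $\mathbf 1_{[x'+q(u,z)>0]}$. The integrands vanish unless $|x'|\le C(1+|u|^2+|z|^2)$, so dominated convergence applies. ■

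**3.2. *Undoing the ranking.*** Write the training column of the $j$th noise coefficient as $\sigma_j\sqrt{n\rho_j}\,\theta_j$, with $|\theta_j|=1$. The variables $n\rho_j$ are $\chi^2_n$, the $\theta_j$ are uniform on the sphere, and all are independent. Relabel the noise coefficients $s+1,s+2,\dots$ by decreasing energy. This relabelling depends only on the $\rho_j$, so the $\theta_k$ remain independent, uniform and independent of the $\rho_k$.

Let $\chi_k^2$ be new independent $\chi_n^2$ variables, and put $a_k=\chi_k/\sqrt{n\rho_k}$.

**LEMMA 3.2.** *With probability tending to one, $U$ occupies the first $s$ ranks. Moreover, in probability,*

$$\max_{s<k\le n}\big(|\rho_k-\rho|+|a_k^2-1/\rho|\big)\to0.$$

**Proof** By Cramér's theorem, the upper and lower tails of $\chi_n^2/n$ have rate function $(x-1-\log x)/2$, which equals $\kappa\log2$ at $\rho$. A union bound gives $\max_j\rho_j\le\rho+o_P(1)$. The first assertion follows from (A3) and the law of large numbers.

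If $\kappa=0$, a union bound also gives $\min_j\rho_j\ge1-o_P(1)$. If $\kappa>0$ and $1<x<\rho$, the number of indices with $\rho_j>x$ is binomial with exponentially growing mean. It exceeds $n$ with probability tending to one, and these indices precede the other noise indices because the variances are equal. Finally, $\max_{k\le n}|\chi_k^2/n-1|\to0$ in probability. ■

Multiply the $k$th noise coefficient of every curve by $a_k/\sigma_k$. This does not change QDA, and it turns the training columns into independent $N(0,I_n)$ vectors $\chi_k\theta_k$. A validation or test curve becomes

$$(U,\ a_{s+1}Z_{s+1},\ a_{s+2}Z_{s+2},\dots),$$

where the $Z_k$ are independent standard Gaussian variables, independent of $(U,Y)$ and of the training data. By Lemma 3.2, we may redefine the rules so that $U$ is always ranked first. The symbols $\mathbf P_n,\mathbf E_n$ denote conditioning on the training data, including the $\chi_k$.

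For $d\ge s$, standardize the transformed sample of class $y$ by the map $u\mapsto\Sigma_y^{-1/2}(u-\mu_y)$. Given the labels, this produces two independent $N(0,I_d)$ samples. Denote their means by $h_y$ and their covariances by $W_y=I+E_y$. Increasing $d$ only appends entries to these arrays. With $w_y=(\Sigma_y^{-1/2}(U-\mu_y),(a_kZ_k)_{s<k\le d})$, we have

$$\hat\Lambda_d-\Lambda=\log\frac{n_1p_0}{n_0p_1}+S_1-S_0,\tag{3.4}$$

where

$$2S_y=|w_y|^2-(w_y-h_y)^\top W_y^{-1}(w_y-h_y)-\log\det W_y.$$

In the estimates below we may assume that $n_y\ge np_y/2$, that $\rho_k\ge1/2$ and that $1/(2\rho)\le a_k^2\le2$ for $s<k\le n$. These events have probability tending to one.

Let $\Xi$ be $E_0$, $E_1$ or $G=E_1-E_0$. Given the labels, its off-diagonal entries have second moment $\varsigma^2$ equal to $1/(n_0-1)$, $1/(n_1-1)$ or their sum. Their fourth moments are $O(n^{-2})$, and entries with disjoint pairs of indices are independent. The sum below therefore has variance $O(d^3/n^2)$. For $d\ge s+2$, Chebyshev's inequality gives

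$$\mathbf P\left\{\left|\frac{\sum_{s<j<k\le d}\Xi_{jk}^2}{\binom{d-s}2\varsigma^2}-1\right|>x\ \middle|\ Y_1,\dots,Y_n\right\}\le\frac C{dx^2}.\tag{3.5}$$

**3.3. *Large dimensions.*** The order $d^2/n$ for the cost of fitting QDA is classical as an approximation (Fukunaga and Hayes [7]). We need a lower bound that holds simultaneously up to $\bar d$, where no expansion of $W_y^{-1}$ is available.

**LEMMA 3.3.** *There is $c>0$ such that*

$$\lim_{K\to\infty}\limsup_{n\to\infty}\mathbf P\{\Delta_d<c\min(d^2/n,1)\text{ for some }K\le d\le\bar d\}=0.$$

**Proof** The quantities $\|W_y\|$ and $|h_y|$ increase with $d$. By (1.2) and the law of large numbers at $d=\bar d$, we may assume $\|W_y\|\le9$ and $|h_y|\le2$ for all $d\le\bar d$. Let $\Pi$ be the projection on the noise coordinates, and put

$$A_y=W_y^{-1},\qquad\alpha=\max_y\|A_y\|,\qquad\beta=\|\Pi(A_0-A_1)\Pi\|_F.$$

**First**, we show that

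$$\Delta_d\ge c\min(\beta/\alpha,1)^2.\tag{3.6}$$

Let $\ell(u)$ be the mean of $\hat\Lambda_d(u,Z)$ over $Z$. Up to a constant, $2\hat\Lambda_d$ is the difference of the two forms $(w_y-h_y)^\top A_y(w_y-h_y)$. Hence $\ell$ is $C\alpha$-Lipschitz on any fixed bounded set. The quadratic part in $Z$ shows that the variance of $\hat\Lambda_d(u,Z)$ is at least $c\beta^2$. By (1.1), for some $c_1>0$, every $u$ and both signs,

$$\mathbf P_n\{\pm(\hat\Lambda_d(u,Z)-\ell(u))>c_1\beta\}\ge c_1.$$

Fix a compact $\Gamma_0\subset\Gamma$ with $\nu(\Gamma_0)>0$. Let $u\in\Gamma_0$ and $0<x\le x_0=c\min(\beta/\alpha,1)$. For $c$ small enough, $|\ell(\Phi_xu)-\ell(\Phi_{-x}u)|\le c_1\beta$. Thus either $\ell(\Phi_xu)\le c_1\beta$ or $\ell(\Phi_{-x}u)>0$. At one of these two points, $g_d$ therefore differs from $g^*$ with probability at least $c_1$. By (3.1) and (3.2), $\Delta_d\ge c\int_0^{x_0}x\,dx$, which proves (3.6).

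**Second**, put $\bar\alpha_y=\operatorname{tr}A_y/d$ and $A_y^\circ=A_y-\bar\alpha_yI$. We claim that, given the labels,

$$\mathbf P\{\beta<\|A_y^\circ\|_F/2\}\le Ce^{-cd},\qquad y=0,1.\tag{3.7}$$

Replacing $A_y$ by $\Theta^\top A_y\Theta$, with $\Theta$ an independent Haar rotation, preserves the law of $(A_0,A_1)$. Fix both matrices and regard $\beta$ as a function of $\Theta$. It is $2\|A_y^\circ\|_F$-Lipschitz. The matrix $\Theta^\top A_y^\circ\Theta$ has mean zero, and each of its rows has mean squared norm $\|A_y^\circ\|_F^2/d$. Therefore

$$\mathbf E_\Theta\beta^2\ge\mathbf E_\Theta\|\Pi\Theta^\top A_y^\circ\Theta\Pi\|_F^2\ge(1-2s/d)\|A_y^\circ\|_F^2.$$

By (1.3), the variance of $\beta$ is at most $C\|A_y^\circ\|_F^2/d$. Its mean thus exceeds $\frac34\|A_y^\circ\|_F$ for large $d$, and another application of (1.3) gives (3.7).

**Third**, choose $y$ with $\|A_y\|=\alpha$ and put $\vartheta=\|A_y^\circ\|_F/\alpha$. Outside the events in (3.7), $\beta/\alpha\ge\vartheta/2$. If $\vartheta\le1/2$, then $\bar\alpha_y\ge\alpha/2$, and

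$$\|W_y-\bar\alpha_y^{-1}I\|_F=\bar\alpha_y^{-1}\|W_yA_y^\circ\|_F\le18\vartheta.$$

The left side dominates the Frobenius norm of the off-diagonal part of $E_y$, which increases with $d$. Apply (3.5) along powers of two. With probability at least $1-C/K$, this norm exceeds $cd/\sqrt n$ for both classes and all $K\le d\le\bar d$. Hence $\vartheta\ge c\min(d/\sqrt n,1)$. Summing (3.7) over $d\ge K$ and using (3.6) completes the proof. ■

**3.4. *A martingale approximation.*** In this subsection and the next, $m=o(n^{3/2})$. Set $\delta^2=8(\pi f^2m^2)^{-1/3}$. The constants of Theorem 2.1 satisfy

$$D^2=2np_0p_1\rho^2\delta^2,\qquad\varepsilon_m=\frac{f\delta^2}4,\qquad m\varepsilon_m^2=f\sqrt{2/\pi}\,\delta.\tag{3.8}$$

We have $D\to\infty$ and, by (A4), $\delta\le CD^{-2\eta/3}$. Put

$$\gamma=\eta/10,\qquad d_1=\lceil D^{1+\gamma}\rceil,\qquad r=\delta D^{-2\gamma},\qquad d(t)=\max(s,\lfloor D\sqrt t\rfloor).$$

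Then

$$\sqrt{d_1/n}+d_1^2/n\le C\delta\big(D^{(\gamma-1)/2}+D^{2\gamma-2\eta/3}\big)=o(r).\tag{3.9}$$

For $s\le d\le d_1$, define

$$M_d=\sum_{s<j<k\le d}a_ja_kG_{jk}Z_jZ_k,\qquad v_d=\mathbf E_nM_d^2=\sum_{s<j<k\le d}a_j^2a_k^2G_{jk}^2.$$

Under $\mathbf P_n$, the sequence $(M_d)$ is a martingale independent of $(U,Y)$. Write $M_d=Z^\top Q_dZ$, with $Q_d$ symmetric and of zero diagonal. Let $\tilde M_d$ be the point of $[-c_0/2,c_0/2]$ closest to $M_d$.

**LEMMA 3.4.** *In probability, $v_{d(t)}/\delta^2\to t$ locally uniformly in $t$, and $\max_{d\le d_1}\|Q_d\|/\delta\to0$. With probability tending to one, $v_{d_1}\le2\delta^2D^{2\gamma}$ and there are functions $R_d\ge0$ such that, for all $u$ and all $s\le d\le d_1$,*

$$|\hat\Lambda_d(u,Z)-\Lambda(u)-\tilde M_d|\le(1+|u|^2)R_d(Z),\qquad\mathbf E_nR_d^2\le r^2.$$

**Proof** The assertions on $v_d$ follow from Lemma 3.2, (3.5), (3.8) and the monotonicity of $v_d$.

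Let $\omega$ be the sum of $|\log(n_1p_0/n_0p_1)|$ and of the following quantities, for $y=0,1$, computed in dimension $d_1$:

$$\|E_y\|,\qquad|h_y|,\qquad\Big(\sum_k(E_y)_{kk}^2\Big)^{1/2},\qquad\max_{d\le d_1}\Big|\sum_{s<k\le d}(E_y)_{kk}(a_k^2-1)\Big|.$$

We claim that $\omega=O_P(\sqrt{d_1/n})$. For all terms but the last, this follows from (1.2) and second moments. For the last, write

$$a_k^2-1=(1/\rho_k-1)+(\chi_k^2/n-1)/\rho_k.$$

Given the labels and the $\rho_k$, the $(E_y)_{kk}$ are independent and centered, with variance $O(1/n)$. Kolmogorov's maximal inequality bounds the first contribution by $O_P(\sqrt{d_1/n})$. The Cauchy–Schwarz inequality bounds the second by $O_P(d_1/n)$. This proves the claim. Since $\|Q_d\|\le C\omega$, the assertion on $Q_d$ follows from (3.9).

When $\omega\le1/2$, expanding the inverse and the determinant in (3.4) gives

$$S_y=\tfrac12(w_y^\top E_yw_y-\operatorname{tr}E_y)+h_y^\top w_y+O\big(\omega^2(d+|w_y|^2)\big).\tag{3.10}$$

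The terms of $S_1-S_0$ with two distinct noise indices add up to $M_d$. The others are bounded as follows.

- The term $h_y^\top w_y$, and those with an index at most $s$, are bounded by $C(1+|u|^2)$ times the sum of $\omega$ and the absolute values of $s+1$ linear forms in $Z$. Each form has $L_2$ norm at most $C\omega$.
- The diagonal noise terms are half of $\sum_k(E_y)_{kk}a_k^2(Z_k^2-1)+\sum_k(E_y)_{kk}(a_k^2-1)$, which has $L_2$ norm at most $C\omega$.
- The remainder is at most $C\omega^2(1+|u|^2)(d+\sum_{s<k\le d}Z_k^2)$.

Finally, $|M_d-\tilde M_d|\le CM_d^2$, whose $L_2$ norm is at most $Cv_{d_1}$. We thus obtain functions $R_d$ with $\max_d\|R_d\|_2\le C(\omega+d_1\omega^2+v_{d_1})$. This is $o_P(r)$ by (3.9). ■

**3.5. *Proof of Theorem 2.1.*** Every subsequence has a further subsequence along which, almost surely, the conclusions of Lemma 3.4 hold and the lower bound of Lemma 3.3 eventually holds for all $d_1<d\le\bar d$. Fix training samples with these properties. It suffices to prove the theorem under $\mathbf P_n$, since the limit does not depend on them.

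*Step 1: Replacing the rules.* Put $\tilde g_d=\mathbf 1_{[\Lambda+\tilde M_d>0]}$, so that $\tilde g_s=g^*$. If $g_d\ne\tilde g_d$, then $|\Lambda+\tilde M_d|\le(1+|U|^2)R_d$. Apply Lemma 3.1(i) conditionally on $Z$. Uniformly in $s\le d\le d_1$,

$$\mathbf P_n\{g_d\ne\tilde g_d\}\le Cr,\qquad|L_n(g_d)-L_n(\tilde g_d)|\le Cr(r+\sqrt{v_{d_1}})=o(\varepsilon_m).\tag{3.11}$$

Bernstein's inequality and a union bound give

$$\max_{s\le d\le d_1}|\hat L(g_d)-\hat L(\tilde g_d)|\le o(\varepsilon_m)+O_P\Big(\sqrt{\frac{r\log d_1}m}+\frac{\log d_1}m\Big)=o_P(\varepsilon_m).\tag{3.12}$$

The last equality uses $\sqrt{r/m}\le C\varepsilon_mD^{-\gamma}$ and (A4).

Let $\zeta_d=\mathbf 1_{[\tilde g_d\ne Y]}-\mathbf 1_{[g^*\ne Y]}$, and write

$$V_n(d)=\frac{\hat L(\tilde g_d)-\hat L(g^*)}{\varepsilon_m}=\frac{\mathbf E_n\zeta_d}{\varepsilon_m}+B_n(d),\qquad B_n(d)=\frac{\mathbb G_m\zeta_d}{\sqrt m\,\varepsilon_m}.$$

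*Step 2: The drift.* By (3.2), $\mathbf E_n\zeta_d=\mathbf E_n\Psi(\tilde M_d)$, where

$$\Psi(x)=\int_0^{-x}\tanh(z/2)f_\Lambda(z)\,dz\sim\frac{fx^2}4\quad\text{as }x\to0.$$

For each $\tau>0$, it follows that $|\Psi(\tilde M_d)-fM_d^2/4|\le\tau M_d^2+C_\tau M_d^4$. Since $\mathbf E_nM_d^4\le81v_d^2$ and $v_{d_1}\to0$,

$$\mathbf E_n\zeta_d/\varepsilon_m=(1+o(1))\,v_d/\delta^2\quad\text{uniformly in }s\le d\le d_1.\tag{3.13}$$

At $d=d(t)$, this tends to $t$ locally uniformly.

*Step 3: Finite-dimensional distributions.* Fix $t>t'\ge0$, and put $d=d(t)$, $d'=d(t')$. The variable $(M_d-M_{d'})/\delta$ is a Gaussian quadratic form of trace zero. Its eigenvalues tend uniformly to zero and its variance tends to $t-t'$. After diagonalization, Lyapunov's theorem shows that it converges to $N(0,t-t')$. It is also bounded in $L_2$. Consequently,

$$\frac{\mathbf E_n(\zeta_d-\zeta_{d'})^2}\delta=\frac1\delta\,\mathbf E_n\Big|\int_{-\tilde M_{d'}}^{-\tilde M_d}f_\Lambda(z)\,dz\Big|\longrightarrow f\sqrt{2/\pi}\,(t-t')^{1/2}.$$

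The means of $\zeta_d$ and $\zeta_{d'}$ are $O(\delta^2)$. By (3.8), the variance of $B_n(d)-B_n(d')$ therefore tends to $(t-t')^{1/2}$. Since $B_n(s)=0$, the covariances converge to those of $B$. The summands of $B_n$ are bounded by $2/(m\varepsilon_m)\to0$, so Lindeberg's theorem gives convergence of the finite-dimensional distributions.

*Step 4: Equicontinuity.* Let $s\le k\le l\le d_1$, and let $F_{k,l}=\max_{k\le d\le l}|\zeta_d-\zeta_k|$. This indicator vanishes unless $-\Lambda$ lies between the minimum and the maximum of $\tilde M_k,\dots,\tilde M_l$. Independence and Doob's inequality give

$$\mathbf E_nF_{k,l}\le C\,\mathbf E_n\max_{k\le d\le l}|M_d-M_k|\le C\sqrt{v_l-v_k}.$$

Suppose that $v_l-v_k\le\tau\delta^2$, with $\tau>0$ arbitrary. For $0<x\le1$, group the indices according to the integer part of $(v_d-v_k)/(x^4\tau\delta^2)$. This gives at most $2x^{-4}$ intervals $[k',l']$. The brackets $\zeta_{k'}-\zeta_k\pm F_{k',l'}$ cover the class $\{\zeta_d-\zeta_k:k\le d\le l\}$ and have $L_2$ size at most $Cx\delta^{1/2}\tau^{1/4}$. The integral in (1.4) is thus at most $C\delta^{1/2}\tau^{1/4}$. Using $m\varepsilon_m^2\asymp\delta$ and $\delta^3\asymp1/m$, we obtain

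$$\mathbf E_n\max_{k\le d\le l}|B_n(d)-B_n(k)|^8\le C(\tau^2+m^{-2}\sqrt\tau).\tag{3.14}$$

Cut $[0,K]$ into intervals of length $\tau$. By (3.14), the probability that $B_n(d(\cdot))$ oscillates by more than $x$ on one of them has upper limit at most $CK\tau/x^8$. This proves asymptotic equicontinuity. Together with Steps 1–3, it gives

$$\frac{\hat L(g_{d(t)})-\hat L(g^*)}{\varepsilon_m}\longrightarrow B(t)+t\tag{3.15}$$

in distribution, for the topology of uniform convergence on compact sets.

*Step 5: Localization.* By (3.12), $\hat L(g_s)-\hat L(g^*)=o_P(\varepsilon_m)$. We show that distant dimensions do worse.

Let $K\ge4$, and consider the indices $s\le d\le d_1$ with $2^iK\le v_d/\delta^2<2^{i+1}K$. By (3.13), the drift there is at least $2^{i-1}K$. Thus $V_n(d)\le1$ requires $|B_n(d)|\ge2^{i-2}K$. Apply (3.14) with $k=s$ and sum over $i\ge0$:

$$\mathbf P_n\{V_n(d)\le1\text{ for some }d\le d_1\text{ with }v_d\ge K\delta^2\}\le CK^{-6}.$$

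For large $n$, this covers all $d(2K)\le d\le d_1$, and (3.12) transfers the bound to the rules $g_d$.

For $d>d_1$, we have $\Delta_d\ge c\min(d^2/n,1)\ge c\varepsilon_mD^{2\gamma}$. By (3.3), the probability that $\hat L(g_d)-\hat L(g^*)\le\Delta_d/2$ for some such $d$ is at most

$$\sum_{d>d_1}e^{-c(d/D)^3}+ne^{-cm}\le CDe^{-cD^{3\gamma}}+ne^{-cm}\to0.$$

For $d<s$, assumption (A2) gives $\Delta_d\ge c$, and (3.3) applies again.

Hence $\hat d\ge s$ with probability tending to one, and $\hat t=\hat d^{\,2}/D^2$ is tight. Since $d(\hat t)=\hat d$, the point $\hat t$ minimizes the left side of (3.15). In any joint subsequential limit of this process and $\hat t$, the second component minimizes $B(t)+t$, so it equals $T$. The minimum value converges jointly to $-H$. Finally, (3.11) and (3.13) give $\Delta_{\hat d}/\varepsilon_m=\hat t+o_P(1)$. ■

**3.6. *Proof of Theorem 2.2.*** Here $a_k\to1$ in probability. Fix $K$. By the central limit theorem and the delta method in (3.4), the polynomials $\sqrt n(\hat\Lambda_d-\Lambda)$, $s\le d\le K$, converge jointly in distribution to random polynomials $q_d$. These are given by the term $\log(n_1p_0/n_0p_1)$ and the first-order terms of (3.10).

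For $d>s$ and every $u$, the polynomial $(q_d-q_s)(u,Z)$ has mean zero in $Z$. Its coefficient of $Z_{s+1}^2$ is a nondegenerate Gaussian variable. The polynomial $q_s$ depends only on $u$, and it contains an independent nondegenerate Gaussian constant coming from the class proportions. Skorokhod's representation and Lemma 3.1(ii) give, jointly in distribution for $s<d\le K$,

$$\begin{gathered}n\Delta_s\to\frac14\int q_s^2\,d\lambda,\qquad n(\Delta_d-\Delta_s)\to\frac14\int(q_d-q_s)^2\,d\lambda,\\ \sqrt n\,\mathbf P_n\{g_d\ne g_s\}\to\int|q_d-q_s|\,d\lambda.\end{gathered}\tag{3.16}$$

All these limits are almost surely positive and finite. Lemma 3.3 handles $d>K$, and (A2) handles $d<s$. Letting $K\to\infty$ proves (i).

Suppose that $m/n^{3/2}\to\infty$. For fixed $d\ge s$, the margin inequality bounds the conditional variance of $n(\hat L(g_d)-\hat L(g^*))$ by

$$Cn^2\Delta_d^{1/2}/m=O_P(n^{3/2}/m)=o_P(1).$$

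By (3.16), $\hat L(g_s)-\hat L(g^*)=O_P(1/n)$, and $s$ beats every $d\in(s,K]$ with probability tending to one.

On the event that the bound of Lemma 3.3 holds beyond $K$, inequality (3.3) gives $\hat L(g_d)-\hat L(g^*)\ge cK^2/n$ for all $d>K$, except with conditional probability at most

$$\sum_{d>K}e^{-cd^3m/n^{3/2}}+ne^{-cm}\to0.$$

Dimensions below $s$ are excluded by (A2) and (3.3). Letting $K\to\infty$ shows that $\mathbf P\{\hat d=s\}\to1$.

Conversely, suppose that $m/n^{3/2}$ has a finite limit along a subsequence. If the limit is zero, Theorem 2.1 and $T>0$ give $\hat d\to\infty$ in probability. If it is positive, consider $m(\hat L(g_{s+1})-\hat L(g_s))$. Given the training data, this is a sum of independent bounded variables. By (3.16), its variance has exact order $n$ and its mean is $O_P(\sqrt n)$. By the Berry–Esseen theorem, it is negative with probability bounded away from zero. On that event $\hat d\ne s$. ■
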